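# A CRITERION FOR UNIFORM MARGINAL ERGODICITY TO BE GEOMETRIC IN CONVEX TIME SERIES MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Markov process that converges in total variation, uniformly in its starting point, does so geometrically. In this paper, we determine when the same is true of the one-dimensional marginals of a time series of order $p\ge2$. Let the transition densities range over a closed convex set $\mathcal F$ of densities with respect to a nonatomic measure. The implication holds for all such series if and only if no member of $\mathcal F$ is a limit of mixtures of members that are almost singular to it. Otherwise the convergence can be arbitrarily slow and, for $p\ge3$, Hoeffding's inequality can fail to hold uniformly in the starting point. The criterion is then applied to nonparametric mixture models.

*Key words and phrases.* Higher order Markov processes, Doeblin's condition, Δ-points, Hoeffding's inequality.

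## 1. Introduction

Hoeffding's inequality was extended to uniformly ergodic Markov processes by Glynn and Ormoneit (2002), and to time series of order $p$ by Tang (2007). Tang's assumption is unusual in that it involves only the laws of single observations. Let $Z_n=(X_{n-p+1},\dots,X_n)$, and let $P^n(z;\cdot)$ be the law of $X_n$ given $Z_0=z$. For a probability measure $\pi$ and the total variation norm $\|\cdot\|$, put

$$e(n)=\sup_z\|P^n(z;\cdot)-\pi\|,\qquad \bar e(n)=\sup_z\Big\|\frac1p\sum_{j=1}^pP^{n+j}(z;\cdot)-\pi\Big\|.$$

The assumption is

$$\sum_{n=0}^\infty\bar e(np)<\infty.\tag{1}$$

Theorem 1 is Tang's inequality with the constants suppressed.

**Theorem 1.** *Suppose that (1) holds for the invariant marginal law $\pi$. There are $C,c>0$ such that, for all measurable $g:\mathcal X\to[0,1]$, all $n$ and all $a>0$,*

$$\sup_z\Pr\Big(\Big|\frac1n\sum_{i=1}^ng(X_i)-\pi(g)\Big|\ge a\ \Big|\ Z_0=z\Big)\le Ce^{-cna^2}.\tag{2}$$

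When $p=1$, the summability in (1) is automatic as soon as

$$e(n)\to0,\tag{3}$$

because (3) then implies

$$e(n)\le C\rho^n\quad\text{for some }C<\infty\text{ and }\rho<1.\tag{4}$$

We ask whether (3) still implies (4) when $p\ge2$. We also ask whether (1) implies uniform ergodicity of $\{Z_n\}$, which would be a converse to Lemma 1 of Tang (2007).

In this paper, the transition densities are taken from a closed convex set $\mathcal F$ of densities with respect to a nonatomic measure, as in a nonparametric mixture model. For each $p\ge2$, we show that (3) implies (4) throughout the model if and only if $\mathcal F$ has no Δ-point. This notion is borrowed from the geometry of Banach spaces [Abrahamsen, Haller, Lima and Pirk (2020)]. For $p\ge4$, condition (1), with $\pi$ any probability measure, implies uniform ergodicity throughout the model if and only if, in addition, no two members of $\mathcal F$ are mutually singular. The main idea is that a Δ-point lets consecutive observations stay in a very small subset of $\mathcal X^2$ while each of them looks stationary. Without a Δ-point, weak compactness forces Doeblin's condition.

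Earlier results go from the joint process, or from positivity of the transitions, to the marginals; see Herkenrath (2003) for $p=2$ and Han (2026) for regular chains on a finite set. For jointly continuous positive densities on $\mathbb R^d$, the reverse step is routine because compact sets are small [Meyn and Tweedie (1993)]. We assume no continuity. That low-dimensional marginals can conceal dependence in a higher order chain goes back at least to Rosenblatt and Slepian (1962), and our constructions adapt the one-time pad [Shannon (1949)].

Section 2 describes the model and studies Δ-points. Section 3 contains the main theorem, and Section 4 treats mixture models. Two classical results are recalled in the Appendix.

## 2. Assumptions

Let $\mathcal X$ be a standard Borel space with a nonatomic $\sigma$-finite measure $\lambda$. Densities are identified with the measures they define, so $\|\cdot\|$ is the norm of the separable space $L^1(\lambda)$. Let $\mathcal F$ be a nonempty closed convex set of probability densities.

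A *series of order $p$ in $\mathcal F$* is given by a jointly measurable transition density $f(z;x)$ whose *rows* $f(z;\cdot)$, $z\in\mathcal X^p$, all lie in $\mathcal F$. Write $K$ for the transition probability of $\{Z_n\}$. Since $P^{n+1}=KP^n$, both $e$ and $\bar e$ are nonincreasing. In (1) and (3), $\pi$ may be any probability measure. An invariant law for $\{Z_n\}$ is assumed only where this is stated.

For nonnegative functions $F$ and $b$, let

$$\omega(F,b)=\int\min(F,b)\,d\lambda,\qquad \mathcal F_\epsilon(b)=\{F\in\mathcal F:\omega(F,b)\le\epsilon\}.$$

For two probability densities, $\|F-\mu\|=2-2\omega(F,\mu)$.

**Definition 1.** A density $\mu\in\mathcal F$ is a *Δ-point* of $\mathcal F$ if it lies in the closed convex hull of $\mathcal F_\epsilon(\mu)$ for every $\epsilon>0$.

This is the definition of Abrahamsen et al. (2020), with $\mathcal F$ in place of the unit ball. Lemma 1 gives an easily checked condition that excludes Δ-points. Lemmas 2 and 3 describe what follows from their absence and from their presence.

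**Lemma 1.** *Let $\mathcal F$ be the closed convex hull of $\mathcal F_0$. Suppose that $\omega(F,b)\ge c>0$ for all $F\in\mathcal F_0$, where $b\ge0$ is measurable and finite almost everywhere. Then $\mathcal F$ has no Δ-point.*

*Proof.* The map $F\mapsto\omega(F,b)$ is concave and continuous, so the bound holds on $\mathcal F$. Given $\mu\in\mathcal F$, choose $M\ge1$ such that $S=\{b\le M\mu\}$ satisfies $\mu(S^c)<c/2$. If $\omega(F,\mu)\le c/(2M)$, then

$$F(S^c)\ge\omega(F,b)-M\omega(F,\mu)\ge c/2.$$

Hence $\mu$ is not in the closed convex hull of such $F$. □

**Lemma 2.** *Suppose that $\mathcal F$ has no Δ-point. For each integrable $b\ge0$ and each $\eta\in(0,1)$, there is an $\epsilon\in(0,1)$ such that every random element $F$ of $\mathcal F$ with $\int(\mathrm EF-b)^+d\lambda\le\epsilon$ satisfies*

$$\Pr(\omega(F,b)\le\epsilon)\le\eta.$$

*Proof.* Otherwise there are random elements $F_k$, $k\ge2$, such that $\int(\mathrm EF_k-b)^+d\lambda\le1/k$ and the events $E_k=\{\omega(F_k,b)\le1/k\}$ have probability greater than $\eta$. The Bochner mean $G_k=\mathrm E(F_k\mid E_k)$ lies in the closed convex hull $C_k$ of $\mathcal F_{1/k}(b)$. Since $G_k\le\mathrm EF_k/\eta$,

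$$\|G_k-\min(G_k,b/\eta)\|\le1/(k\eta).$$

The set $\{G:0\le G\le b/\eta\}$ is weakly sequentially compact in $L^1(\lambda)$. Thus a subsequence of $G_k$ converges weakly to some $G\le b/\eta$. The sets $C_k$ decrease and are weakly closed, so $G\in C_k\subset\mathcal F$ for every $k$.

Finally, $\omega(F,G)\le\omega(F,b)/\eta$, so $\mathcal F_{1/k}(b)\subset\mathcal F_{1/(k\eta)}(G)$. Hence $G$ is a Δ-point, a contradiction. □

For $B\subset\mathcal X^2$, write $B_x=\{y:(x,y)\in B\}$. For a first order transition density $T$, write $GT=\int T(x;\cdot)\,G(dx)$.

**Lemma 3.** *Let $\mu$ be a Δ-point, let $\mathcal G$ be a finite set of densities, and let $\epsilon\in(0,1)$. There are a measurable $B\subset\mathcal X^2$ and a first order transition density $T$ with finitely many distinct rows, all in $\mathcal F$, such that*

(i) *$T(x;B_x)\ge1-\epsilon$ and $G(B_x)\le\epsilon$ for all $x\in\mathcal X$ and $G\in\mathcal G$;*

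(ii) *$\|GT-\mu\|\le\epsilon$ whenever $G$ is a mixture of members of $\mathcal G$ and rows of $T$.*

*Proof.* Choose $M\ge1$ such that $S=\{\sum_{G\in\mathcal G}G\le M\mu\}$ has $\mu(S^c)\le\epsilon^2/16$. Put $\eta=\epsilon^2/(16M)$. Take a finite mixture $\sum m_iF_i$ of members of $\mathcal F_\eta(\mu)$ within distance $\eta$ of $\mu$.

Then $\sum m_iF_i(S^c)\le\epsilon^2/8$, so the indices with $F_i(S^c)>\epsilon/2$ have total weight at most $\epsilon/4$. Delete them and renormalize the weights. The new mixture is within $\eta+\epsilon/2\le\epsilon$ of $\mu$. The sets $S_i=S\cap\{F_i>\mu\}$ satisfy

$$F_i(S_i)\ge1-\epsilon/2-\eta\ge1-\epsilon,\qquad G(S_i)\le M\mu(F_i>\mu)\le M\eta\le\epsilon.$$

By Lemma 8, there is a measurable index function $\kappa$ on $\mathcal X$ that has law $(m_i)$ under each $F_j$ and each $G\in\mathcal G$. Set $T(x;\cdot)=F_{\kappa(x)}$ and $B_x=S_{\kappa(x)}$. Then (i) holds, and $GT=\sum m_iF_i$ for every $G$ in (ii). □

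## 3. Main theorem

We first treat models without a Δ-point. Doeblin's condition is defined in the Appendix.

**Lemma 4.** *If $\mathcal F$ has no Δ-point and a series in $\mathcal F$ has $\bar e(n)\to0$, then $\{Z_n\}$ satisfies Doeblin's condition.*

*Proof.* The limit $\pi$ has a density. Let $b=p\pi$ and $c_0=1$. For $j=1,\dots,p$, let $\epsilon_j$ be given by Lemma 2 with $\eta=c_{j-1}/2$, and put $c_j=\epsilon_jc_{j-1}/2$. Choose $m$ with $p\bar e(m)\le\min_j\epsilon_j$, and fix $Z_0=z$.

The random density $F_j=f(Z_{m+j-1};\cdot)$ has mean $P^{m+j}(z;\cdot)$, and

$$\int(P^{m+j}(z;\cdot)-b)^+d\lambda\le p\bar e(m+j-1)\le\epsilon_j.$$

Hence $\Pr(\omega(F_j,b)\le\epsilon_j)\le c_{j-1}/2$. Define $U_0=1$ and

$$U_j=U_{j-1}\min\{1,\ b(X_{m+j})/F_j(X_{m+j})\}.$$

Since $0\le U_j\le1$, induction gives

$$\mathrm EU_j=\mathrm E[U_{j-1}\,\omega(F_j,b)]\ge\epsilon_j(\mathrm EU_{j-1}-c_{j-1}/2)\ge c_j.$$

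Given $Z_m$, the density of $Z_{m+p}$ multiplied by $U_p$ is at most $b^{\otimes p}$. Therefore, for every measurable $B\subset\mathcal X^p$,

$$K^{m+p}(z;B)\le\mathrm E(1-U_p)+\mathrm E[U_p1_B(Z_{m+p})]\le1-c_p+p^p\pi^{\otimes p}(B).$$

This is Doeblin's condition with $\nu=\pi^{\otimes p}$ and $c=c_p/(2p^p)$. □

In the next two lemmas, $\mu$ is a Δ-point and $r(n)$ is any sequence tending to zero. We fix $F^+\in\mathcal F_{0.1}(\mu)$ and $A=\{F^+>\mu\}$. Thus $F^+(A)-\mu(A)\ge0.9$ and $\|F^+-\mu\|\ge1.8$.

**Lemma 5.** *There are series of order 2 in $\mathcal F$ of each of the following kinds, both with $\pi=\mu$:*

(i) *$\sum_ne(n)<\infty$, but $\{Z_n\}$ has no invariant law;*

(ii) *(3) holds, but $\bar e(n)\ge r(n)$ for all large $n$.*

*Proof.* Let $\epsilon_n=2^{-n-3}$. Obtain $(T_n,B_n)$ successively from Lemma 3, with $\epsilon=\epsilon_n$ and with $\mathcal G$ consisting of $F^+$ and the rows of $T_1,\dots,T_{n-1}$. Define the *level* of a pair as the largest $n$ for which it lies in $B_n$, and as $0$ if there is no largest such $n$. Take $\gamma_n\ge0$ with $\sum\gamma_n\le1/4$. For $(x,y)$ of level $n-1$, put

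$$f(x,y;\cdot)=(1-\gamma_n)T_n(y;\cdot)+\gamma_nF^+.$$

By Lemma 3(i), level $n-1$ is followed by level $n$ except with probability at most

$$q_n=\gamma_n+\sum_{k\ge n}\epsilon_k=\gamma_n+2\epsilon_n.$$

Let $Q_N=\sum_{n>N}q_n$, so that $Q_0\le1/2$.

Suppose that $z$ has level $N$, that $t\ge2$, and that $n=N+t$. Condition on $Z_{t-2}$. When it has level $n-2$, Lemma 3(ii) for $T_n$ applies to the conditional law of $X_{t-1}$. Adding the probabilities of a wrong level at times $1,\dots,t-1$, we obtain

$$\|P^t(z;\cdot)-\mu-\gamma_n(F^+-\mu)\|\le2\sum_{N<k<n}q_k+\epsilon_n.\tag{5}$$

In particular, $\|P^t(z;\cdot)-\mu\|\le2Q_N$. From any starting point, a level of at least $N$ is reached within $N$ steps with probability at least $1/2$. The strong Markov property then gives

$$e(N^2+2)\le2^{1-N}+2Q_N,\tag{6}$$

so (3) holds. Moreover, a level of at least $N$ is reached almost surely, and afterwards the level increases forever with probability at least $1-Q_N$. Thus the level tends to infinity almost surely, and there is no invariant law. If all $\gamma_n$ vanish, (6) shows that $e$ is summable. This proves (i).

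For (ii), choose $1\le t_1<t_2<\cdots$ such that $r(t)\le2^{-j-4}$ for $t\ge t_j$. Let $n_0=4$ and $n_j=n_{j-1}+t_j+2$. Set $\gamma_{n_j}=2^{-j-2}$ for $j\ge1$, and $\gamma_n=0$ otherwise.

Start from a pair of level $N=n_{j-1}\ge j+3$. Such pairs exist, since $T_N$ produces them with positive probability. At $t=t_j+1$ and $t=t_j+2$, the right side of (5) is at most $4\epsilon_N\le2^{-j-4}$. Hence

$$\bar e(t_j)\ge0.9\cdot2^{-j-2}-2^{-j-4}\ge2^{-j-3}.$$

By monotonicity, $\bar e(t)\ge2^{-j-4}\ge r(t)$ for $t_j\le t\le t_{j+1}$. □

With one more lag, the series can make occasional draws from an arbitrary member of $\mathcal F$ without forgetting its level. We use these draws both to match a stationary marginal and to create a lasting bias.

**Lemma 6.** *There is a series of order 3 in $\mathcal F$ for which (3) holds, $\{Z_n\}$ has a unique invariant law, $e(n)\ge r(n)$ for all large $n$, and*

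$$\sup_z\frac1n\sum_{t=1}^nP^t(z;A)-\pi(A)\ge r(n)\quad\text{for infinitely many }n.\tag{7}$$

*Proof.* Put $\gamma_N=2^{-N-2}$ and $\eta_N=\gamma_N/20$. We construct transition densities $f_N$ of order 3 in $\mathcal F$, each with finitely many distinct rows and with $f_N\ge\alpha_N\mu$ for some $\alpha_N>0$. The corresponding kernel $K_N$ is then uniformly ergodic. Denote its invariant law by $\Pi_N$, the marginal of that law by $\pi_N$, and the law of $X_t$ by $P_N^t$.

Begin with $f_0\equiv\mu$, $\alpha_0=1$ and $t_0=1$. The density $f_N$ will differ from $f_{N-1}$ only on a set $D_N$, and we shall have

$$\Pi_N(D_N)\le\eta_N,\qquad\|\Pi_N-\Pi_{N-1}\|\le\eta_N.\tag{8}$$

*The induction step.* By (8) at the earlier stages,

$$\Pi_{N-1}(D_1\cup\dots\cup D_{N-1})\le2\sum_k\eta_k=1/40.$$

Thus $\pi_{N-1}$ is a mixture of rows in which $\mu$ has weight at least $39/40$. By convexity,

$$H_N=3\pi_{N-1}-2\mu+3\gamma_N(F^+-\mu)\in\mathcal F.$$

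Choose an integer $t_N>\max(t_{N-1},1/\eta_N)$ such that $r(t)\le\gamma_{N+1}$ for $t\ge t_N$ and

$$\sup_z\|P_{N-1}^{t_N}(z;\cdot)-\pi_{N-1}\|\le\eta_N.\tag{9}$$

Let $\alpha_N=\eta_N/t_N\le\alpha_{N-1}/2$ and $\epsilon_N=\eta_N\alpha_N^5/24$. Obtain $(T_N,B_N)$ from Lemma 3, with $\epsilon=\epsilon_N$ and with $\mathcal G$ consisting of $H_N$ and all rows of $f_0,\dots,f_{N-1}$. Set

$$D_N=\{(x,y,w):(x,y)\in B_N\text{ or }(y,w)\in B_N\}.$$

On $D_N$, define $f_N=(1-\alpha_N)g_N+\alpha_N\mu$, where

$$g_N(x,y,w;\cdot)=\begin{cases}\frac12T_N(w;\cdot)+\frac12H_N,&(y,w)\in B_N,\\ T_N(w;\cdot),&\text{otherwise.}\end{cases}$$

We verify (8). From outside $D_N$, the process enters $D_N$ within two steps with probability at most $2\epsilon_N$. From any point, two draws from $\mu$ take it outside $D_N$ with probability at least $\alpha_N^2(1-\epsilon_N)^2\ge\alpha_N^2/2$. The stationary flows into and out of $D_N$ are equal, so

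$$\Pi_N(D_N)\le4\epsilon_N/\alpha_N^2=\eta_N\alpha_N^3/6.$$

Also $\|\Pi_NK_{N-1}-\Pi_N\|\le2\Pi_N(D_N)$ and $K_{N-1}^3\ge\alpha_N^3\mu^{\otimes3}$. Therefore

$$\|\Pi_N-\Pi_{N-1}\|\le6\Pi_N(D_N)+(1-\alpha_N^3)\|\Pi_N-\Pi_{N-1}\|,$$

and (8) follows.

*Marginals started in $D_N$.* Fix $z=(x,y,w)\in D_N$. Let $J_t$ be a Markov chain on $\{0,1\}$ that moves from $0$ to $1$ surely and from $1$ to $0$ with probability $1/2$. Start it at $J_0=1_{B_N}(y,w)$. Given this chain, form an auxiliary series from $z$ by drawing $X_t$ from $H_N$ if $J_t=0$ and from $T_N(X_{t-1};\cdot)$ if $J_t=1$.

At each step, the equality $J_t=1_{B_N}(X_{t-1},X_t)$ fails with probability at most $\epsilon_N$. Until it fails, the auxiliary series stays in $D_N$ and moves according to $g_N$. It can therefore be coupled with the $f_N$-series up to time $t$, except with probability at most $t(\alpha_N+\epsilon_N)$.

Let $t\ge2$. Given $\{J_s\}$, the law of the auxiliary $X_t$ is $H_N$ if $J_t=0$, and is within $\epsilon_N$ of $\mu$ if $J_t=1$, by Lemma 3(ii). Furthermore, $|\Pr(J_t=0)-1/3|\le2^{-t}$. The definition of $H_N$ now gives

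$$\|P_N^t(z;\cdot)-\pi_{N-1}-\gamma_N(F^+-\mu)\|\le2^{1-t}+5t\alpha_N.\tag{10}$$

*The limit.* Let $\ell(z)=\sup\{N:z\in D_N\}$, with $\sup\emptyset=0$. Put $f(z;\cdot)=f_{\ell(z)}(z;\cdot)$ if $\ell(z)<\infty$, and $f(z;\cdot)=\mu$ otherwise. If $\ell(z)\le N$, then $f(z;\cdot)=f_N(z;\cdot)$, and the next value of $\ell$ exceeds $N$ with probability at most $\sum_{k>N}\epsilon_k\le2\alpha_{N+1}$. Consequently,

$$\|P^t(z;\cdot)-P_N^t(z;\cdot)\|\le4t\alpha_{N+1}\quad\text{when }\ell(z)\le N.\tag{11}$$

By (8), $\Pi_N$ converges to a law $\Pi$ whose marginal $\pi$ satisfies $\|\pi-\pi_{N-1}\|\le2\eta_N$. Since $\Pi_N(\ell>N)\le2\sum_{k>N}\epsilon_k$, we have $\|\Pi_NK-\Pi_N\|\to0$, so $\Pi$ is invariant. Each row of $f$ dominates a positive multiple of $\mu$. Hence $K$ is $\mu^{\otimes3}$-irreducible, and $\Pi$ is unique.

Combining (10) and (11), for $\ell(z)=N\ge1$ and $2\le t\le t_N$ we get

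$$\|P^t(z;\cdot)-\pi-\gamma_N(F^+-\mu)\|\le2^{1-t}+9\eta_N.\tag{12}$$

If $\ell(z)<N$, then (9) and (11) give $\|P^{t_N}(z;\cdot)-\pi\|\le7\eta_N$. If $N\le\ell(z)<\infty$, then (12), with $\ell(z)$ in place of $N$, bounds this distance by $2\gamma_N+10\eta_N$. From any starting point, $\ell(Z_2)<\infty$ almost surely, by Lemma 3(i) and the Borel–Cantelli lemma. Thus $e(t_N+2)\to0$, which proves (3).

Points with $\ell(z)=N$ exist. Indeed, two steps of the $f_N$-series from $D_N$ end in $D_N\setminus\bigcup_{k>N}D_k$ with probability at least $1-4\alpha_N-4\alpha_{N+1}>0$. At such a point, (12) yields $e(t_N)\ge\gamma_N$. Hence $e(t)\ge\gamma_{N+1}\ge r(t)$ for $t_N\le t\le t_{N+1}$.

Finally, a signed measure of total mass zero gives $A$ at most half its norm in absolute value. Averaging (12), and bounding the term $t=1$ trivially, we obtain

$$\frac1{t_N}\sum_{t=1}^{t_N}P^t(z;A)-\pi(A)\ge0.9\gamma_N-4.5\eta_N-\frac{2.5}{t_N}\ge\frac{\gamma_N}2\ge r(t_N).$$

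This is (7). □

The criterion follows by putting these lemmas together.

**Theorem 2.** *Let $\mathcal F$ be a closed convex set of densities with respect to a nonatomic measure, as in Section 2, and let $p\ge2$. The following are equivalent.*

(a) *$\mathcal F$ has no Δ-point.*

(b) *For every series of order $p$ in $\mathcal F$, (3) implies Doeblin's condition for $\{Z_n\}$.*

(c) *For every such series, (3) implies the geometric rate (4).*

(d) *For every such series, (3) implies (1).*

*If $p\ge3$, they are also equivalent to the following.*

(e) *For every such series, (3) implies an inequality of the form (2).*

*For $p\ge3$, the equivalences remain true if (b)–(e) are restricted to series with a unique invariant law. For every $p\ge2$, if (a) fails, the convergence in (3) can be slower than any prescribed rate.*

*Proof.* Lemma 4 shows that (a) implies (b). Under (3) and Doeblin's condition, the limit in Lemma 7 must have last marginal $\pi$ for every $z$. Thus $e(nd)\le C\rho^n$, and (4) follows by monotonicity. So (b) implies (c), which clearly implies (d). Conditions (b) and (d) together give (e), by Lemma 7 and Theorem 1.

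Suppose that (a) fails, and take $r(n)=n^{-1/4}$. For $p=2$, Lemma 5(ii) contradicts (d). For $p\ge3$, regard the series of Lemma 6 as having order $p$. Condition (1) would make the left side of (7) $O(n^{-1})$, and (2) would make it $O(n^{-1/2})$. Hence (d) and (e) both fail for a series with a unique invariant law. The last assertion follows by taking $r$ arbitrary. □

**Remark 1.** The assertion about series with an invariant law cannot be extended to $p=2$. Let $u$ be the uniform product measure on $\Omega=\prod_{n\ge1}\{1,\dots,n\}$, and let $v_n$ be uniform on $[n,n+1)$. On $\Omega\cup[1,\infty)$, with $\lambda=u+\sum v_n$, let $\mathcal F$ be the closed convex hull of

$$F_{n,j}=(1-1/n)\,u(\cdot\mid x_n=j)+v_n/n,\qquad1\le j\le n.$$

Averaging over $j$ shows that $u$ is a Δ-point. It is the only member of $\mathcal F$ carried by $\Omega$. Indeed, in mixtures approaching such a member, the weight of each fixed $n$ tends to zero, so the limit makes $(x_1,\dots,x_k)$ uniform for every $k$.

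Consider a series of order 2 in $\mathcal F$ that satisfies (3) and has an invariant law. Suppose first that $\pi([n,n+1))=c>0$ for some $n$. Every row is at most $1$ on this interval, so

$$K^{t+1}(z;B)\le1-c+2e(t)+(\pi\otimes v_n)(B),$$

and Doeblin's condition holds. Otherwise $\pi(\Omega)=1$. Then the invariant law is $u\otimes u$, and $f(z;\cdot)=u$ for almost every $z\in\Omega^2$. Since $Z_t$ has a density for $t\ge2$, and lies in $\Omega^2$ with probability tending uniformly to one, the process is uniformly ergodic. In both cases (4) holds.

**Remark 2.** Nonatomicity is used only in Lemma 3. In particular, (b)–(e) always hold on a countable state space, by Lemma 1 with counting measure and $b=1$. Throughout, the constants in (2) and (4) may depend on the series.

**Corollary 3.** *Suppose that $\mathcal F$ has no Δ-point and no two mutually singular members. Then, for a series of any order in $\mathcal F$, each of (1) and (3) is equivalent to uniform ergodicity of $\{Z_n\}$. If either hypothesis on $\mathcal F$ fails, then for each $p\ge4$ some series of order $p$ in $\mathcal F$ satisfies (1) and (3) and is not uniformly ergodic.*

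*Proof.* Uniform ergodicity implies (4), and hence (1) and (3). Conversely, either condition gives $\bar e(n)\to0$, so Lemma 4 applies. The densities of $K^p(z;\cdot)$ and $K^p(z';\cdot)$ both dominate the product of the minima of their $p$ successive rows. This product has positive integral because no two rows are singular. Hence $K^n(z;\cdot)$ and $K^n(z';\cdot)$ are not mutually singular for any $n\ge p$. There is thus only one set $E_a$ in Lemma 7, and $\{Z_n\}$ is uniformly ergodic.

If there is a Δ-point, Lemma 5(i) supplies the counterexample. Suppose instead that $F,G\in\mathcal F$ satisfy $F(S)=1$ and $G(S)=0$. Let $s_t=1$ if $X_t\in S$ and $s_t=-1$ otherwise, and put $d_t=s_ts_{t-1}$. If $d_{t-2},d_{t-1},d_t$ agree, let $d_{t+1}$ be a fair random sign. Otherwise let it be their majority. Draw $X_{t+1}$ from $F$ or $G$ according as $s_td_{t+1}$ is $1$ or $-1$.

This series has order 4. The majority never changes, so the series is not uniformly ergodic. For each value of the majority, the eight possible patterns $(s_{t-3},\dots,s_t)$ form an irreducible chain. It has a loop when the majority is $1$, and closed paths of lengths 2 and 5 when it is $-1$, so it is aperiodic. Both chains are invariant under reversal of all signs. Hence (4) holds with $\pi=(F+G)/2$. □

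## 4. Application

We now apply the criterion to mixture models of the kind used as supports for priors on transition densities. Let $\varphi$ be an almost everywhere positive density on $\mathbb R$. The mixing distribution $M_z$ may depend on $z\in\mathbb R^p$ in any measurable way.

**Example 1.** Consider location mixtures,

$$f(z;x)=\int\varphi(x-\theta)\,dM_z(\theta).$$

These densities form the closed convex hull of the translates of $\varphi$, because convergence of mixtures in $L^1$ forces tightness of the mixing distributions. Lemma 1 applies with $b=1$, and all the mixtures are positive almost everywhere. By Corollary 3, conditions (1), (3) and (4) are all equivalent to uniform ergodicity of $\{Z_n\}$.

This covers Example 1 of Tang (2007) with the boundedness and continuity of the regression function removed. By Glynn and Ormoneit (2002), (3) alone then yields a Hoeffding inequality for every bounded function of $p$ consecutive observations.

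**Example 2.** Consider scale mixtures, which include the nonparametric ARCH models,

$$f(z;x)=\int_{(0,\infty)}\sigma^{-1}\varphi(x/\sigma)\,dM_z(\sigma).$$

This family is neither bounded nor uniformly integrable. However, with $b(x)=1/|x|$,

$$\omega(\sigma^{-1}\varphi(\cdot/\sigma),b)=\int\min\{\varphi(y),1/|y|\}\,dy>0$$

for every $\sigma$. The family is closed, by the tightness argument applied to $\log|x|$. The conclusions of Example 1 therefore hold with no bound on the volatility.

**Example 3.** If location and scale are both unrestricted, the closed convex hull contains all densities, and each of them is a Δ-point. Here the rate can be prescribed exactly. Given any $1\ge r(2)\ge r(3)\ge\cdots\ge0$, we construct a series of order 2 that has a unique invariant law, is not uniformly ergodic, and satisfies

$$e(t)=r(t)\quad\text{for all }t\ge2.$$

By a measure-preserving Borel isomorphism, identify $\mathbb R$, under the normal law $\pi$, with $\{-1,1\}\times\{0,1\}^{\mathbb N}\times\{0,1\}^{\mathbb N}$ under fair coin tossing. Write $X_t=(V_t,I_t,J_t)$.

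Consider a chain $W$ on the triples $(s,n,m)$ with $s=\pm1$, $n\ge2$ and $0\le m\le n$. It lowers $m$ by one at each step. From $m=0$, it jumps to $(s',n',n')$ with probability $2^{-n'}$. This chain is irreducible and positive recurrent, but not uniformly ergodic. Number its states $1,2,\dots$.

Read $W_t$ from $Z_t$ as the first position at which $J_t$ and $I_{t-1}$ differ, or as $1$ if they coincide. Draw $W_{t+1}=(s,n,m)$ according to the chain. Then draw, independently:

- $V_{t+1}$ with mean $s\,r(n)1\{m=0\}$;
- $I_{t+1}$ uniformly;
- $J_{t+1}$ uniformly among the sequences that first differ from $I_t$ at position $W_{t+1}$.

Each value of $W_{t+1}$ constrains finitely many bits, so this defines a transition density. The function $W_t$ of $Z_t$ follows the given chain, and the law of $W_0$ determines that of $Z_3$. Hence $\{Z_n\}$ has a unique invariant law and is not uniformly ergodic.

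For $t\ge2$, the sequence $I_{t-1}$ is uniform and independent of $\{W_s,V_s\}$. Thus $(I_t,J_t)$ is uniform and independent of $V_t$. If $W_0=(s,n,m)$, all later signs are fair, and so

$$\|P^t(z;\cdot)-\pi\|=|\mathrm EV_t|=r(n)1\{m=t\}.$$

The supremum over starting points is $r(t)$. With $r\equiv0$, this shows that the converse of Lemma 1 of Tang (2007) fails even when the invariant law is unique and every observation after the first has exactly the law $\pi$.

## Appendix

**Definition 2.** A Markov transition probability $K$ is *uniformly ergodic* if $\sup_z\|K^n(z;\cdot)-\Pi\|\to0$ for some probability measure $\Pi$. The convergence is then geometric, and the property holds for $K$ if and only if it holds for $K^p$. It satisfies *Doeblin's condition* if there are a probability measure $\nu$, an integer $m\ge1$ and $c>0$ such that $K^m(z;B)\le1-c$ for all $z$ whenever $\nu(B)\le c$.

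**Lemma 7** [Doob (1953), Chapter V, Section 5]. *Under Doeblin's condition, $K$ has an invariant law. Moreover, there are an integer $d\ge1$, disjoint sets $E_1,\dots,E_N$, probability measures $\nu_a$ on $E_a$, and functions $h_a\ge0$ summing to one, such that $K^d(z;E_a)=1$ for $z\in E_a$ and*

$$\sup_z\Big\|K^{nd}(z;\cdot)-\sum_{a=1}^Nh_a(z)\nu_a\Big\|\le C\rho^n$$

*for some $C<\infty$ and $\rho<1$.*

The next statement is the partition form of Lyapunov's convexity theorem.

**Lemma 8** [Dvoretzky, Wald and Wolfowitz (1951)]. *Given nonatomic probability measures $G_1,\dots,G_l$ and a probability vector $(m_1,\dots,m_k)$, there is a measurable partition $A_1,\dots,A_k$ with $G_j(A_i)=m_i$ for all $i$ and $j$.*
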